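\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Exact Finite-Sample Coverage for Bagging with Bounded or Stable Learners up to Half-Sampling:\\ A Randomized Stein Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging averages a base learner over subsamples of size $k$ taken from $n$ i.i.d.\ observations. The usual confidence intervals for its mean reach their nominal level only in the limit. We construct a randomized interval whose coverage probability \emph{equals} $1-\alpha$ for every $n$, every $k\le n/2$ and every data distribution, with no normal limit and no non-degeneracy condition. For learners with a known bounded range, $n/k$ fits suffice. For learners with a known sensitivity bound of order $1/k$, the expected length is $O(n^{-1/2})$. In this second case coverage is exact when we average over all splits of the data, and within $1/B$ of nominal with $B$ splits. The expected length exceeds that of a normal interval with known variance by at most $(k/n)^{2/3}$ times the scale of the learner, up to constant and logarithmic factors. For bounded learners with $2\le k=o(n)$, the leading term is minimax among adaptive methods that use the same number of fits. The fraction one half is sharp. For every $k>n/2$ there is a stochastic program with bounded costs for which every exact interval has worst-case expected length of order at least $(2k-n)/n$. The construction turns the leave-one-out identity of Stein's method into the distribution function of an endpoint.
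\end{abstract}

\section{Introduction}

A bagged estimator fits one base learner to many subsamples of a data set and averages the outputs \cite{breiman96}. Random forests \cite{breiman01} are the best known instance. Another is the bound on the optimal value of a stochastic program obtained by averaging the values of small sample average approximation (SAA) problems \cite{lamqian,mak}. In both cases one wants a confidence interval for $W_k$, the mean output of the learner on $k$ observations, at little more than the cost of the estimator.

RoyChowdhury and Lam \cite{source} ask for an interval whose coverage converges to $1-\alpha$, and obtain one from the cheap bootstrap \cite{cheap}. Their learner is bounded, and it is stable in the sense that one observation moves the output by $O(1/k)$. They also require a non-degenerate H\'ajek projection and $k^{4+\epsilon}/n\to0$ for some $\epsilon>0$. Like the guarantees for jackknife intervals, their result rests on a central limit theorem. It therefore gives no guarantee at a fixed $n$. Nor can this route reach subsamples proportional to $n$, where a bagged estimator need not be asymptotically normal \cite{buhlmann}.

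This paper shows that the limit can be replaced by an equality, and finds the largest subsampling fraction for which this is possible with a shrinking interval. There are three results.
\begin{enumerate}
\item For $k\le n/2$, a randomized interval has coverage exactly $1-\alpha$. For a learner with known range, this takes one split of the data and at most $n/k$ fits. For a stable learner with known sensitivity, the expected length is $O(n^{-1/2})$, and the coverage error is at most $1/B$ with $B$ splits and zero with all splits (Theorem~\ref{thm:cov} and Corollary~\ref{cor}).
\item With $D$ fits per split, the expected length is at most $2z\sigma_D$ plus a remainder. Here $z$ is the normal quantile and $\sigma_D$ is given in \eqref{eq:sigma}. Under the assumptions of \cite{source}, and for stable learners whenever $k=o(n)$, the remainder is $o(n^{-1/2})$. For bounded learners and $k\ge2$, no adaptive method with $D$ fits improves on $2z\sigma_D$ in the minimax sense (Theorems~\ref{thm:len} and~\ref{thm:budget}).
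\item If $k\ge(1/2+\epsilon)n$, there is a stable SAA learner for which the worst-case length of every exact interval stays bounded away from zero, whatever the computing budget (Theorem~\ref{thm:half}).
\end{enumerate}

The construction has two new ingredients. The first concerns Stein's method \cite{stein}, which expands a leave-one-out sum of mean zero and bounds the expected remainder. We keep the remainder, and use the whole sum as the distribution function of a random endpoint. This is legitimate once the endpoint carries a small Cauchy perturbation, whose density dominates the derivative of the remainder everywhere. The second ingredient is to bag these distribution functions. For a stable learner an atypical split may produce a function that is not monotone. Such splits are rare for \emph{every} data set, however, and the average over splits is always monotone.

Section~\ref{sec:setup} fixes the problem and Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:method} describes the interval, and Section~\ref{sec:theory} states the guarantees and lower bounds. Applications and limitations follow in Sections~\ref{sec:apps} and~\ref{sec:disc}. The Appendix contains all proofs.

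\section{Problem Setup}\label{sec:setup}

\subsection{Bagging Procedure}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $P$. The base learner is a symmetric, square-integrable kernel $H$ of order $k$. It may use internal randomness, drawn afresh at each fit. Write
\[
W_k=\E H(\xi_1,\dots,\xi_k),\qquad \zeta_k=\Var H,\qquad \zeta_1=\Var\E[H\mid\xi_1].
\]
The complete bagged estimator $U$ is the conditional mean of $H(\xi_S)$ given the data, where $S$ is a uniform $k$-subset of $\{1,\dots,n\}$. Our benchmark variance for a budget of $D$ fits is
\begin{equation}\label{eq:sigma}
\sigma_D^2=\frac{k^2\zeta_1}{n}+\frac{\zeta_k-k\zeta_1}{D}.
\end{equation}
The first term is the variance of the H\'ajek projection of $U$. The second is the Monte Carlo variance of the nonlinear part of the learner.

\subsection{Confidence Intervals and Validity Notion}

Fix $\alpha\in(0,1)$. A confidence set $I$ is \emph{exact} if
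\[
\pr(W_k\in I)=1-\alpha\qquad\text{for every }P.
\]
The probability covers the data and all randomness of the procedure. In classical language, $I$ inverts similar tests. Some randomization is unavoidable, since a deterministic procedure has coverage $0$ or $1$ when $P$ is a point mass. Some known restriction on the scale of $H$ is also needed for a useful interval, already when $k=1$ \cite{bahadur}.

\paragraph{Notation.}
We write $\pr^*$ and $\E^*$ for probability and expectation given the data, and $|I|$ for Lebesgue measure. We put $\gamma=1-\alpha/2$, $z=\Phi^{-1}(\gamma)$ and $\br{y}=1+|y|$. The letter $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line.

\section{Existing Approaches and Challenges}\label{sec:lit}

Table~\ref{tab} compares the guarantees that are available.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lllll}
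\toprule
Approach & Learner & Size $k$ & Coverage & Length\\
\midrule
Jackknife & nearly linear & $o(n)$ & $\to1-\alpha$ & normal\\
Cheap bootstrap & stable, non-degenerate & $o(n^{1/4})$ & $\to1-\alpha$ & Student\\
Bounded differences & stable & $\le n$ & $\ge1-\alpha$ & worst-case variance\\
Binomial rounding & bounded & $\le n$ & $=1-\alpha$ & variance after rounding\\
This paper & bounded or stable & $\le n/2$ & $=1-\alpha$ & normal plus remainder\\
\bottomrule
\end{tabular}
\caption{Intervals for $W_k$. The last three rows need a known bound on the learner. In the last row, exactness at length $O(n^{-1/2})$ for general stable learners uses all splits.}\label{tab}
\end{table}

\subsection{Asymptotic Intervals}

Mentch and Hooker \cite{mentch} and Wager and Athey \cite{wager} prove normal limits for subsampled ensembles. Peng, Mentch and Stefanski \cite{peng} prove consistency of an infinitesimal jackknife variance for finite ensembles. The cheap bootstrap interval of \cite{source} avoids consistent variance estimation by using a Student pivot. Unbiased variance estimators are available for $k\le n/2$ \cite{wang,xu}, but their use in an interval again relies on a normal limit. We take from this literature the design that repeatedly partitions the data into disjoint subsamples \cite{blom,xu}.

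\subsection{Conservative Finite-Sample Intervals}

For a stable learner, McDiarmid's inequality \cite{mcdiarmid} gives a conservative interval of length $O(n^{-1/2})$. Maurer and Pontil \cite{maurer} adapt to the variance under an additional bound on second differences. For a bounded mean, Romano and Wolf \cite{romano} give a conservative interval with asymptotically efficient length.

Concentration also gives approximate equality by a simple device. Add uniform noise on $[-a,a]$ to an estimator and use half-width $(1-\alpha)a$. The conditional coverage is $1-\alpha$ whenever the estimator is within $\alpha a$ of its target. To make this event nearly certain, however, $a$ must be a large multiple of the standard error.

\subsection{Exact Intervals}

Bounded outputs on disjoint batches can be rounded at random to Bernoulli variables and passed to the randomized binomial interval \cite{stevens}; see \cite{luo,schlag} for tests of this type. Rounding discards any benefit from a small variance, and gives length of order $\sqrt{k/n}$ even for a stable learner. A test martingale confined to $[0,1]$ and followed by a coin flip also has exact level, and Vor\'a\v{c}ek and Orabona \cite{star} develop related betting intervals for a bounded mean. We make no priority claim for exact tests in the case $k=1$.

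The algebraic ideas that we use are classical. Wijsman \cite{wijsman} and Linnik \cite{linnik} study similar tests through divisibility by the equation of the null hypothesis. Hoeffding \cite{hoeffding77} shows that, over all laws with a given mean, the symmetric unbiased estimators of zero are leave-one-out sums of the form used below. He also shows that none of them, except zero, is bounded when the observations are unbounded. This indicates the difficulty for stable learners. Their range can be of order $\sqrt k$ standard deviations, so on the scale of the desired interval their outputs are effectively unbounded.

\section{Our Approach: The Stein Bagging Interval}\label{sec:method}

\subsection{Main Procedure}

Let $F$ and $f$ be the standard Cauchy distribution function and density, and let $Z$ be standard normal. For $v\ge0$ put $F_v(y)=\E F(y+\sqrt vZ)$ and $f_v=F_v'$. Define $c(v)$ by $F_v(c(v))=\gamma$, and set
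\begin{equation}\label{eq:psi}
\psi(x,v)=\int_0^1 f_{(1-t^2)v}\bigl(tx+c(v)\bigr)\,dt.
\end{equation}
For $m\ge2$ and $u\in\R^m$, let $\bar u_{-j}$ be the mean of the coordinates other than $u_j$, and put
\begin{equation}\label{eq:Psi}
v_j=\frac1{(m-1)^2}\sum_{i\ne j}(u_i-\bar u_{-j})^2,\qquad
\Psi(u)=\gamma+\frac1m\sum_{j=1}^m u_j\,\psi(\bar u_{-j},v_j).
\end{equation}
Algorithm~\ref{alg} applies $\Psi$ to bagged estimates computed on $m$ disjoint groups. Each split costs $D=mrR$ fits, and $\Psi$ requires no further fits. We write $B=\infty$ for the complete version, in which $\bar\varphi^\pm=\E^*\varphi^\pm$.

\begin{algorithm}[ht]
\caption{Stein Bagging Interval for $W_k$}\label{alg}
\KwIn{Data; integers $m\ge2$ and $r\ge1$ with $mrk\le n$; number of passes $R$; number of splits $B$; bandwidth $h>0$.}
\textbf{Step 1 (Split).} Draw $m$ disjoint groups of $rk$ observations uniformly at random.

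\textbf{Step 2 (Bag within groups).} Partition each group at random into $r$ subsamples of size $k$, and fit the learner to each. Do this $R$ times independently. Let $Y_j$ be the mean of the $rR$ outputs from group $j$.

\textbf{Step 3 (Endpoint laws).} With $u_j(w)=(w-Y_j)/h$, form
\[
\varphi^+(w)=\Psi(u(w)),\qquad \varphi^-(w)=1-\Psi(-u(w)).
\]

\textbf{Step 4 (Average over splits).} Run Steps 1--3 independently $B$ times, and let $\bar\varphi^\pm$ be the averages of the resulting functions.

\textbf{Step 5 (Interval).} Draw $V$ uniformly from $(0,1)$ and return
\[
I=\{w\in\R:\ \bar\varphi^-(w)\le V\le\bar\varphi^+(w)\}.
\]
\end{algorithm}

\subsection{Explanation and Conceptual Distinctions}

The variables $Y_1,\dots,Y_m$ are i.i.d.\ with mean $W_k$, and $0\le\psi\le1/\pi$. At $w=W_k$, each summand in \eqref{eq:Psi} is thus a centered variable times a bounded variable independent of it. Hence
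\begin{equation}\label{eq:unbiased}
\E\bar\varphi^+(W_k)=1-\alpha/2,\qquad \E\bar\varphi^-(W_k)=\alpha/2.
\end{equation}
If $\bar\varphi^+$ and $\bar\varphi^-$ are ordered distribution functions, they are the conditional laws of the lower and upper endpoints, and \eqref{eq:unbiased} is exact coverage. Any bounded $\psi$ gives \eqref{eq:unbiased}. The work lies in obtaining monotonicity and order for all data sets.

The function \eqref{eq:psi} is the Ornstein--Uhlenbeck solution \cite{barbour} of Stein's equation
\begin{equation}\label{eq:stein}
x\psi(x,v)-v\,\partial_x\psi(x,v)=F\bigl(x+c(v)\bigr)-\gamma.
\end{equation}
To verify this, integrate the $t$-derivative of $F_{(1-t^2)v}(tx+c(v))$ over $[0,1]$, using $\partial_vF_v=f_v'/2$. Now let $\bar Y$ be the mean of the $Y_j$, and put $\hat\sigma^2=(m-1)^{-2}\sum_j(Y_j-\bar Y)^2$. A Taylor expansion and \eqref{eq:stein} show that $\varphi^\pm$ is close to a Cauchy distribution function with scale $h$ and center near $\bar Y\mp z\hat\sigma$. The procedure thus perturbs the endpoints of a normal interval, in a data-dependent way that cancels the entire error of the normal approximation.

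\section{Main Theory}\label{sec:theory}

\subsection{Inference up to Half-Sampling}

We use one of two conditions. In each, $\tau>0$ is known.

\begin{assumption}[Bounded range]\label{as:range}
The learner takes values in an interval of length $\tau$.
\end{assumption}

\begin{assumption}[Bounded resampling spread]\label{as:spread}
Almost surely, $\pr^*(|H(\xi_S)-U|>\tau t)\le2e^{-t^2/2}$ for all $t\ge0$.
\end{assumption}

Call a deterministic learner \emph{$K$-stable} if replacing one argument changes its value by at most $K/k$. This is the sensitivity condition of \cite{source}.

\begin{proposition}\label{prop:stable}
Assumption~\ref{as:range} implies Assumption~\ref{as:spread}. A $K$-stable learner satisfies Assumption~\ref{as:spread} for every $P$, with $\tau=K/\sqrt k$.
\end{proposition}

\begin{theorem}[Coverage]\label{thm:cov}
There are constants $\kappa_\alpha$ and $\lambda_\alpha$, depending only on $\alpha$, with the following property. Let $k\le n/2$, and run Algorithm~\ref{alg} with any admissible $m,r,R$ and with $h=\kappa_\alpha\lambda\tau/m$.
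\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:range}, take $\lambda=1$ and any $B\ge1$. Then $I$ is almost surely a nonempty compact interval, and
\[
\pr(W_k<\min I)=\pr(W_k>\max I)=\alpha/2.
\]
\item[(ii)] Under Assumption~\ref{as:spread}, take $\lambda\ge\lambda_\alpha\sqrt{\log m}$ and $B=\infty$. Then the conclusions of (i) hold.
\item[(iii)] Under Assumption~\ref{as:spread}, take $\lambda\ge\lambda_\alpha\sqrt{\log m}$ and $B<\infty$. Then
\[
\bigl|\pr(W_k\in I)-(1-\alpha)\bigr|\le e^{-\lambda^2/6}/B.
\]
The probability that $I$ is not a nonempty compact interval obeys the same bound.
\end{enumerate}
\end{theorem}

To control the length, we use the group sizes
\begin{equation}\label{eq:default}
r=\lfloor(n/k)^{1/3}\rfloor,\qquad m=\lfloor n/(kr)\rfloor.
\end{equation}
These are admissible for all $k\le n/2$. They give $D\le Rn/k$, and $D\sim Rn/k$ as $k/n\to0$.

\begin{theorem}[Length]\label{thm:len}
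In each case of Theorem~\ref{thm:cov}, the choice \eqref{eq:default} gives
\begin{equation}\label{eq:length}
\E|I|\le2z\sigma_D+C\lambda\tau\,(k/n)^{2/3}\log(n/k).
\end{equation}
In case (i) with $B=1$, and for any admissible $m$ and $r$, the endpoints of $I$ are within $C\tau/(m\min\{V,1-V\})$ of $\bar Y\mp z\hat\sigma$.
\end{theorem}

\begin{corollary}\label{cor}
Use the group sizes \eqref{eq:default}.
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{as:range} holds with fixed $\tau$, and $k^4(\log n)^6/n\to0$. With $\lambda=B=1$, the interval is exact for all $n\ge2k$, and $\E|I|\le2z\sigma_D+o(n^{-1/2})$.
\item[(b)] Suppose the learner is $K$-stable with fixed $K$, and $k=o(n)$. With $\lambda=\log(n/k)$, we have $\E|I|\le2z\sigma_D+o(n^{-1/2})$. For large $n$, the coverage error is zero if $B=\infty$. Already for $B=1$, it decays faster than every power of $k/n$.
\item[(c)] Suppose the learner is $K$-stable and $k\le n/2$. With $\lambda=\lambda_\alpha\sqrt{\log m}$, we have $\E|I|\le CK/\sqrt n$. The coverage error is at most $1/B$, and is zero if $B=\infty$.
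\end{enumerate}
\end{corollary}

Part (a) covers the whole setting of \cite{source}, given the bound on the learner. There, any budget $D\gg n/k$ now gives exact coverage and asymptotically the length of the normal interval for $U$. In part (b), an unknown $K$ may be replaced by $\log(n/k)$ with the same conclusions. Part (c) attains the limiting coverage sought in \cite{source} for all $k\le n/2$, with any total budget of larger order than $n/k$.

\subsection{Limits on Subsample Size and Computation}

The next result applies to all procedures, including those that know the learner and have unlimited computing power.

\begin{theorem}[Beyond half-sampling]\label{thm:half}
Let $n/2<k\le n$. There is a stochastic program on a finite sample space, with costs in $[0,1]$, whose SAA value $H$ is $1$-stable and has the following property. Every exact confidence set for $W_k$, randomized or not, satisfies
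\[
\sup_P\E|I|\ge(1-\alpha)\,\frac{2k-n}{4k}.
\]
\end{theorem}

Exact intervals of length $O(n^{-1/2})$ therefore exist for all stable learners when $k\le n/2$, and fail to exist for some when $2k-n\gg\sqrt n$. Conservative intervals of that length exist for every $k\le n$, so the obstruction concerns equality of coverage.

The leading term in \eqref{eq:length} is also sharp. A \emph{$D$-fit procedure} sees the data and returns an interval. Its only access to $H$ is through at most $D$ evaluations on $k$-tuples of data points, which it may choose adaptively and at random.

\begin{theorem}[Budget lower bound]\label{thm:budget}
Fix $a_1,a_2>0$ and $\epsilon\in(0,1)$. There is $\tau=\tau(\alpha,a_1,a_2,\epsilon)$ such that the following holds for all $2\le k\le n$ and $D\ge1$. Let $\mathcal C$ consist of the pairs $(P,H)$ on the sample space $\mathbb N$ for which $H$ is deterministic, $|H|\le\tau/2$, $k\zeta_1\le a_1$ and $\zeta_k-k\zeta_1\le a_2$. Every $D$-fit procedure with coverage at least $1-\alpha$ on $\mathcal C$ satisfies
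\[
\sup_{\mathcal C}\E|I|\ge(1-\epsilon)\,2z\sqrt{a_1k/n+a_2/D}.
\]
\end{theorem}

On this class, Algorithm~\ref{alg} with $B=1$ is exact. As $k/n\to0$, its expected length is at most $(1+o(1))\,2z\sqrt{a_1k/n+a_2/D}$, for every number of passes.

\subsection{Development Roadmap of the Coverage Results}

The main step is a deterministic expansion. For $v\ge0$, write $s=s(v)=1+\sqrt v$ and define
\[
\Omega(y,v)=\frac{s}{\br{y}^2(s+|y|)},\qquad \Gamma(y,v)=\br{y}\,\Omega(y,v).
\]
Describe $u\in\R^m$ by its mean $x=\bar u$ and the leave-one-out changes $d_j=\bar u_{-j}-\bar u$. Put $v=\sum_jd_j^2$ and $\delta=\max_j|d_j|$.

\begin{proposition}\label{prop:exp}
Hold $d_1,\dots,d_m$ fixed, and write $\Psi(u)=F(y)+\mathcal R(x)$ with $y=x+c(v)$. Then
\[
|\mathcal R'(x)|\le C\delta(1+\delta)^5\,\Omega(y,v),\qquad
|\mathcal R(x)|\le C\delta(1+\delta)^5\,\Gamma(y,v).
\]
\end{proposition}

Since $\Omega(y,v)\le\pi f(y)$, the function $\Psi$ increases in $x$ whenever $\delta$ is below a constant. This constant depends on neither $m$ nor $v$, which is why no condition on the variance is needed. The second bound gives the order of the two endpoints. Under Assumption~\ref{as:range}, the bandwidth makes $\delta$ small for every split. Under Assumption~\ref{as:spread}, it does so for most splits, and the loss from the others grows only polynomially against a Gaussian tail.

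\section{Applications}\label{sec:apps}

\subsection{Random Forests}

Let $H$ be the prediction of a tree at a fixed point, and suppose the responses lie in $[-M,M]$. If the tree predicts by averaging responses, Assumption~\ref{as:range} holds with $\tau=2M$. Theorem~\ref{thm:cov}(i) then gives exact coverage of $W_k$ for every splitting rule, including fully grown CART with random feature selection. No honesty, leaf-size or leaf-stability condition is needed.

The remainder in \eqref{eq:length} is negligible when $k\zeta_1\gg(k/n)^{1/3}\log^2(n/k)$. This holds if $k\le n^\beta$ for some $\beta<1$ and $k\zeta_1$ is at least a negative power of $\log n$. Lower bounds of that type are proved for honest regular trees in \cite{wager}.

\subsection{Optimal Value Estimation in Stochastic Optimization}

Let $|\ell(x,\xi)|\le M$, and consider
\[
H^*=\min_x\E\,\ell(x,\xi),\qquad H(\xi_1,\dots,\xi_k)=\min_x\frac1k\sum_{i=1}^k\ell(x,\xi_i).
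\]
Replacing one observation changes each average by at most $2M/k$, so $H$ is $2M$-stable. Corollary~\ref{cor}(c) applies for all $k\le n/2$, whatever the dimension, the feasible set or the number of optimal solutions. Since $W_k\le H^*$ \cite{mak}, the lower endpoint of the exact interval is also a lower confidence bound for $H^*$, with level at least $1-\alpha/2$. Theorem~\ref{thm:half} shows that half-sampling is the boundary for exact inference on $W_k$ within this application.

\section{Summary and Discussion}\label{sec:disc}

For bounded or stable learners with known bounds, exact coverage is possible up to half-sampling. For stable learners it has no first-order cost in length when $k=o(n)$. Beyond half-sampling it can force an interval that does not shrink.

These results have limits. We have not computed $\kappa_\alpha$ or $\lambda_\alpha$, and we report no numerical study. When $k$ is proportional to $n$, the length bound for stable learners has the right order, but it is governed by $K$ rather than by the actual variance. Exact equality in that regime uses all splits, while finite budgets give Theorem~\ref{thm:cov}(iii). Theorem~\ref{thm:half} does not rule out approximate equality beyond $n/2$. Finally, the target is $W_k$, and we do not bound its distance from a regression function or from $H^*$.

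\appendix
\section{Appendix}

\subsection{Notation}

For functions of $(x,v)$, primes denote derivatives in $x$ and a dot denotes the derivative in $v$. We use the elementary inequalities
\begin{equation}\label{eq:elem}
\br{y}^{-3}\le\Omega\le\br{y}^{-2}\le\pi f(y),\qquad
\br{y}^{-2}\le\Gamma\le\min\{1,\,s\br{y}^{-2}\},
\end{equation}
as well as $\br{y+t}\le\br{y}\br{t}$. Hoeffding's variance decomposition \cite{hoeffding48} gives $k\zeta_1\le\zeta_k$. It also shows that the complete bagged estimator $U_N$ on $N\ge k$ observations satisfies
\begin{equation}\label{eq:hoeff}
\Var U_N\le\frac kN\,k\zeta_1+\frac{k^2}{N^2}(\zeta_k-k\zeta_1).
\end{equation}
For a randomized learner, apply the decomposition after averaging out the internal randomness. This preserves $\zeta_1$ and can only reduce $\zeta_k$.

\subsection{Auxiliary Results}

\subsubsection{The Smoothed Cauchy Law}

\begin{lemma}\label{lem:voigt}
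For $v\ge0$, $y\in\R$ and $0\le j\le4$,
\begin{equation}\label{eq:voigt}
|f_v^{(j)}(y)|\le Cs\,(s+|y|)^{-2-j}.
\end{equation}
Moreover $|c(v)-z\sqrt v|\le C$, $\ s/C\le c(v)\le Cs$, and $|\dot c(v)|\le C/s$.
\end{lemma}

\begin{proof}
Fourier inversion gives
\[
|f_v^{(j)}(y)|\le\frac1\pi\int_0^\infty t^je^{-t-vt^2/2}\,dt\le Cs^{-1-j}.
\]
This proves \eqref{eq:voigt} for $|y|\le s$, and the case $v=0$ is direct. Suppose $v>0$ and $|y|>s$. Take a smooth cutoff $\omega$ with values in $[0,1]$ and $|\omega^{(i)}|\le C|y|^{-i}$, equal to one on $[-|y|/4,|y|/4]$ and zero outside $[-|y|/2,|y|/2]$. The $j$th derivative of $(1-\omega)f$ is bounded by $C|y|^{-2-j}$, and Gaussian convolution preserves this bound. The function $\omega f$ has mass at most one and is supported at distance at least $|y|/2$ from $y$. At such distances, the $j$th derivative of the $N(0,v)$ density is bounded by $C\sqrt v\,|y|^{-2-j}$. This proves \eqref{eq:voigt}.

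Let $\Theta$ be standard Cauchy. Its symmetry and a second-order expansion of $\Phi$ give
\[
|F_v(y)-\Phi(y/\sqrt v)|\le\E\min\{1,\Theta^2/v\}\le C/\sqrt v.
\]
Taking $y=c(v)$ shows that $|c(v)-z\sqrt v|\le C$ for large $v$. By the implicit function theorem, $c$ is continuously differentiable on $[0,\infty)$, with $\dot c=-f_v'(c)/(2f_v(c))$. It is positive because $\gamma>1/2$. The first two claims about $c$ follow.

For $v\ge1$, restricting the convolution to $|\Theta|\le1$ and using $c\le Cs$ gives $f_v(c)\ge1/(Cs)$. For $v\le1$ the same bound follows by continuity. Together with $|f_v'|\le Cs^{-2}$, this gives $|\dot c|\le C/s$.
\end{proof}

\subsubsection{Derivatives of the Stein Solution}

\begin{lemma}\label{lem:factors}
With $y=x+c(v)$,
\[
|\psi''|+s^2\bigl(|\psi'''|+|\dot\psi'|+|\dot\psi''|\bigr)\le C\,\Omega(y,v).
\]
For fixed $v$, both $\psi$ and $\psi'$ tend to zero as $|x|\to\infty$.
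\end{lemma}

\begin{proof}
Let $\rho_t=1+\sqrt{(1-t^2)v}$, so that $(1-t^2)s\le\rho_t\le s$. We have $tx+c=ty+(1-t)c$ and $(1-t)c\le C\rho_t$. Hence $\rho_t+t|y|\le C(\rho_t+|tx+c|)$. Define
\[
A_{j,l}=\int_0^1t^j\rho_t\,(\rho_t+t|y|)^{-l}\,dt.
\]
Differentiating \eqref{eq:psi} gives
\[
\psi^{(j)}=\int_0^1t^jf^{(j)}_{(1-t^2)v}\,dt,\qquad
\dot\psi^{(j)}=\int_0^1t^j\Bigl[\dot c\,f^{(j+1)}_{(1-t^2)v}+\frac{1-t^2}{2}f^{(j+2)}_{(1-t^2)v}\Bigr]dt,
\]
with all densities evaluated at $tx+c$. Lemma~\ref{lem:voigt} and $1-t^2\le\rho_t/s$ yield
\begin{equation}\label{eq:A}
|\psi^{(j)}|\le CA_{j,j+2}\quad(j\le3),\qquad
|\dot\psi^{(j)}|\le Cs^{-1}A_{j,j+3}\quad(j\le2).
\end{equation}

Let $l\ge j+2$. For $t\le1/2$ we have $\rho_t\ge3s/4$, so this part of $A_{j,l}$ is at most
\[
Cs^{j+2-l}(s+|y|)^{-1-j}.
\]
The part with $t\ge1/2$ is at most $Cs|y|^{-l}$. If $l\ge4$, it is also at most $Cs^{-2}\br{y}^{3-l}$. This last bound is immediate for $v\le1$. For $v\ge1$, substitute $\rho=\rho_t$ and use $|dt|\le2\rho\,d\rho/v$ to bound the integral by $Cv^{-1}\int_1^\infty(\rho+|y|)^{2-l}d\rho$.

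Choose $C_0\ge1$ such that $c(v)\le C_0s/2$ for all $v$. Suppose first that $|y|\le C_0s$. The preceding estimates give $A_{j,l}\le Cs^{-2}\br{y}^{3-l}$ for $l\ge4$. By \eqref{eq:A}, each of the four terms in the lemma is at most $C\br{y}^{-2}$, which is at most $C\Omega$ in this range.

Suppose now that $|y|>C_0s$. Then $|x|\ge|y|/2$ and $\Omega\ge s|y|^{-3}/C$. The same estimates give
\begin{equation}\label{eq:far}
|\psi^{(j)}|\le C|y|^{-1-j}\quad(j\le3),\qquad s^2|\dot\psi^{(j)}|\le C|y|^{-1-j}\quad(j\le2).
\end{equation}
This proves the limits and all the bounds except the one for $\dot\psi'$. For that one, differentiate \eqref{eq:stein} in $v$ and then in $x$:
\[
x\dot\psi=\dot cf(y)+\psi'+v\dot\psi',\qquad
x\dot\psi'=-\dot\psi+\dot cf'(y)+\psi''+v\dot\psi''.
\]
By \eqref{eq:far}, the first identity gives $|\dot\psi|\le C|y|^{-3}$. The second then gives $|\dot\psi'|\le C|y|^{-4}$, and so $s^2|\dot\psi'|\le C\Omega$.
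\end{proof}

\subsubsection{The Leave-One-Out Expansion}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Put $x_j=x+d_j=\bar u_{-j}$. Direct calculation gives
\[
\sum_jd_j=0,\qquad u_j=x_j-md_j,\qquad v_j=v-\frac m{m-1}d_j^2.
\]
Let $J(x,v)=F(x+c(v))+v\psi'(x,v)$, which equals $\gamma+x\psi(x,v)$ by \eqref{eq:stein}. Then $\Psi=m^{-1}\sum_jJ(x_j,v_j)-\sum_jd_j\psi(x_j,v_j)$. Using $\sum_jd_j=0$ and $\sum_jd_j^2=v$, we obtain
\begin{equation}\label{eq:rem}
\begin{split}
\mathcal R(x)={}&\frac1m\sum_j\bigl[J(x_j,v_j)-J(x,v)\bigr]\\
&-\sum_jd_j\bigl[\psi(x_j,v_j)-\psi(x,v)-d_j\psi'(x,v)\bigr].
\end{split}
\end{equation}
We have $J''=f'(y)+v\psi'''$ and $\dot J'=\dot cf'(y)+\psi''+v\dot\psi''$. By Lemmas~\ref{lem:voigt} and~\ref{lem:factors} and \eqref{eq:elem}, both are bounded in absolute value by $C\Omega$.

All the points $(x_j,v_j)$ lie in the rectangle $|\tilde x-x|\le\delta$, $(v-2\delta^2)_+\le\tilde v\le v$. On it, write $\tilde s=s(\tilde v)$ and $\tilde y=\tilde x+c(\tilde v)$. Since $\sqrt v-\sqrt{\tilde v}\le\sqrt2\,\delta$ and $|\dot c|\le C/s$,
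\[
\tilde s\le s\le C(1+\delta)\tilde s,\qquad |\tilde y-y|\le C\delta,\qquad
\Omega(\tilde y,\tilde v)\le C(1+\delta)^3\,\Omega(y,v).
\]
Differentiate \eqref{eq:rem} in $x$. Apply Taylor's theorem, changing one variable at a time and using $|v_j-v|\le2d_j^2$. With suprema taken over the rectangle,
\[
|\mathcal R'(x)|\le C(\delta+\delta^2)\sup\Omega(\tilde y,\tilde v)
+C\sum_j|d_j|^3\,\sup\frac{\Omega(\tilde y,\tilde v)}{\tilde s^2}.
\]
Since $\sum_j|d_j|^3\le\delta s^2$, the first bound follows.

By Lemma~\ref{lem:factors} and \eqref{eq:rem}, $\mathcal R(x)\to0$ as $x\to\pm\infty$. The second bound now follows by integrating the first, because $\int_{|y|}^\infty\Omega(t,v)\,dt\le\Gamma(y,v)$.
\end{proof}

\subsubsection{The Endpoint Laws for One Split}

For one split, put $x=(w-\bar Y)/h$ and $\chi=\varphi^+-\varphi^-$. The quantities $v$ and $\delta$ do not depend on $w$, and they are the same for $u(w)$ and $-u(w)$. Note that $h^2v=\hat\sigma^2$. Write $y_\pm=x\pm c(v)$.

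\begin{lemma}\label{lem:shape}
The functions $\varphi^\pm$ tend to $0$ at $-\infty$ and to $1$ at $+\infty$. There is $\delta_*\in(0,1]$, depending only on $\alpha$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\delta\le\delta_*$, then $\partial_x\varphi^+$, $\partial_x\varphi^-$ and $\chi$ are all at least $C^{-1}s^{-2}\br{x}^{-2}$. Also $\partial_x\varphi^\pm\le2f(y_\pm)$.
\item[(b)] For any $\delta$, these three functions are at least $-Cs^9\br{x}^{-2}$, and $|\varphi^\pm|\le Cs^6$.
\item[(c)] For any $\delta$, $\ \int|\chi|\,dx\le2z\sqrt v+C(1+\delta)^6\log(1+s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:exp} to $u$ and to $-u$. By the symmetry of $F$, we have $\varphi^\pm=F(y_\pm)+\mathcal R_\pm$, where $\mathcal R_\pm$ obeys the bounds of that proposition at $y_\pm$. This gives the limits. For either choice $y\in\{y_+,y_-\}$, Lemma~\ref{lem:voigt} gives
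\[
F(y_+)-F(y_-)\ge\frac1\pi\int_0^{2c}\frac{dt}{(\br{y}+t)^2}
=\frac{2c}{\pi\br{y}(\br{y}+2c)}\ge\frac{\Gamma(y,v)}{C}.
\]
If $\delta_*$ is small enough and $\delta\le\delta_*$, it follows that $\chi\ge\Gamma(y_+,v)/C$. By \eqref{eq:elem}, we then also have $f(y_\pm)/2\le\partial_x\varphi^\pm\le2f(y_\pm)$. The ratios $\br{y_\pm}/\br{x}$ lie between $1/(Cs)$ and $Cs$, so (a) follows from \eqref{eq:elem}.

For (b), note that $\delta\le\sqrt v$, so $\delta(1+\delta)^5\le s^6$. Now use $\Gamma\le1$ and $\Omega\le\Gamma\le s\br{y_\pm}^{-2}\le Cs^3\br{x}^{-2}$.

For (c), use $\int(F(y_+)-F(y_-))\,dx=2c(v)\le2z\sqrt v+C$ and $\int\Gamma(y,v)\,dy\le C\log(1+s)$.
\end{proof}

\subsection{Proofs of the Coverage and Length Results}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
The first claim holds because $|H(\xi_S)-U|\le\tau$ and $2e^{-1/2}>1$. For the second, fix the data and reveal the elements of $S$ one at a time. Given the earlier elements, consider two possible values of the next one. Transposing these two indices couples the two completions of $S$ so that they differ in at most one element. The Doob martingale of $H(\xi_S)$ therefore has $k$ increments, each bounded by $K/k$. Azuma's inequality gives the claim.
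\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Set $\kappa_\alpha=4/\delta_*$. For one split, let
\[
X=\max_j|Y_j-U|/\tau,\qquad T=\max\{1,X/\lambda\},\qquad x_0=(w-U)/h.
\]
Then $\delta\le2\tau X/((m-1)h)\le\delta_*X/\lambda$. It follows that $s\le1+\sqrt m\,\delta\le2mT$. Also $|x-x_0|\le mT$, so $\br{x}/\br{x_0}$ lies between $1/(2mT)$ and $2mT$.

Define $\Delta=C_1m^{15}T^{11}\ind\{X>\lambda\}$, where $C_1=C_1(\alpha)\ge1$ is large. Apply Lemma~\ref{lem:shape}(a) when $X\le\lambda$, and Lemma~\ref{lem:shape}(b) otherwise. For every split and every $w$, this gives
\begin{equation}\label{eq:envelope}
\min\{\partial_x\varphi^+,\partial_x\varphi^-,\chi\}\ge\frac{1-\Delta}{Cm^4\br{x_0}^2},\qquad
\max\{|\varphi^+|,|\varphi^-|,|\chi|\}\le1+\Delta.
\end{equation}
The quantity $x_0$ is the same for all splits, so we may average \eqref{eq:envelope}. Denote averages over splits by bars. On the event $\{\bar\Delta<1\}$, the functions $\bar\varphi^\pm$ are continuous, increase strictly from $0$ to $1$, and satisfy $\bar\varphi^-<\bar\varphi^+$. For $B=\infty$, integrate the derivative bounds before taking $\E^*$, and use dominated convergence. On this event, $I$ is a nonempty compact interval. Conditionally on everything but $V$, the events
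\[
\{W_k<\min I\},\qquad\{W_k\in I\},\qquad\{W_k>\max I\}
\]
then have probabilities $1-\bar\varphi^+(W_k)$, $\bar\chi(W_k)$ and $\bar\varphi^-(W_k)$.

Under Assumption~\ref{as:range} we have $X\le1$, so $\Delta=0$. Part (i) follows from \eqref{eq:unbiased}.

Under Assumption~\ref{as:spread}, integrating the tail bound gives $\E^*\exp\{(H(\xi_S)-U)^2/(4\tau^2)\}\le3$. Given the data, each $Y_j$ is an average of variables distributed as $H(\xi_S)$. Jensen's inequality and a sum over $j$ therefore give $\E^*e^{X^2/4}\le3m$. For $\lambda\ge1$ we have $T^{22}\ind\{X>\lambda\}\le Ce^{X^2/4-\lambda^2/5}$. Hence, if $\lambda_\alpha$ is large enough,
\begin{equation}\label{eq:Delta}
\E^*\Delta^2\le Cm^{31}e^{-\lambda^2/5}\le e^{-\lambda^2/6}/12.
\end{equation}
In particular $\E^*\Delta<1/2$. With \eqref{eq:unbiased}, this proves (ii).

For finite $B$, the splits are i.i.d.\ given the data. On $\{\bar\Delta\ge1\}$ we have $2+\bar\Delta\le3\bar\Delta^2\le12(\bar\Delta-\E^*\Delta)^2$. Since $\E\bar\chi(W_k)=1-\alpha$,
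\[
\bigl|\pr(W_k\in I)-(1-\alpha)\bigr|
\le\E\bigl[(2+\bar\Delta)\ind\{\bar\Delta\ge1\}\bigr]
\le\frac{12\,\E\Delta^2}{B}.
\]
The middle term also bounds $\pr(\bar\Delta\ge1)$. Now \eqref{eq:Delta} gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:len}]
Conditionally on everything but $V$, a point $w$ lies in $I$ with probability at most $|\bar\chi(w)|$. By Fubini's theorem and Lemma~\ref{lem:shape}(c),
\[
\E|I|\le2z\,\E\hat\sigma+Ch\,\E\bigl[T^6\log(3mT)\bigr]
\le2z\sqrt{\E\hat\sigma^2}+Ch\log m.
\]
The last step uses $T^7\le1+\Delta$ and $\E\Delta\le1$.

Given the observations in a group, the $R$ pass means are i.i.d., and their conditional mean is the complete bagged estimator of that group. Unconditionally, each has variance $\zeta_k/r$. By \eqref{eq:hoeff},
\[
\Var Y_1=\Bigl(1-\frac1R\Bigr)\Var U_{rk}+\frac{\zeta_k}{rR}
\le\frac1r\Bigl[k\zeta_1+\frac{\zeta_k-k\zeta_1}{R}+\frac{\zeta_k}{r}\Bigr].
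\]
We have $\E\hat\sigma^2=\Var Y_1/(m-1)$, $\ n/k<(m+1)r$ and $D\le Rn/k$. Therefore
\[
\E\hat\sigma^2\le\frac{m+1}{m-1}\Bigl[\sigma_D^2+\frac{k\zeta_k}{nr}\Bigr].
\]
Assumption~\ref{as:spread} bounds the conditional variance of $H(\xi_S)$ by $4\tau^2$, and \eqref{eq:hoeff} gives $\Var U\le\zeta_k/2$. Thus $\zeta_k\le8\tau^2$. Since $D\ge n/(2k)$, we also have $\sigma_D^2\le16\tau^2k/n$. Under \eqref{eq:default}, both $1/m$ and $\sqrt{k/(nr)}$ are at most $C(k/n)^{2/3}$. This proves \eqref{eq:length}.

In case (i) with $B=1$, the endpoints solve $\varphi^\pm=V$. Integrating the bound $\partial_x\varphi^\pm\le2f(y_\pm)$ shows that $\min\{V,1-V\}\le2F(-|y_\pm|)\le C/\br{y_\pm}$ at these points. Together with $|c(v)-z\sqrt v|\le C$, this proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Multiply the remainder in \eqref{eq:length} by $\sqrt n$. In (a), the result is at most $C\tau(k^4(\log n)^6/n)^{1/6}$. For a $K$-stable learner, it is $CK\lambda(k/n)^{1/6}\log(n/k)$. This tends to zero in (b), even if $K$ is replaced by $\log(n/k)$, and it is at most $CK$ in (c). The preceding proof also gives $\sigma_D\le4K/\sqrt n$. The coverage statements follow from Theorem~\ref{thm:cov}.
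\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
\emph{The program.} Put $\nu=n-k$, and take a prime $p\ge2k^2$. Let $\mathcal G$ be the set of polynomials over $\mathbb F_p$ of degree less than $\nu$. When $\nu=0$ we take $\mathcal G=\{0\}$ and $a^0=1$. An observation is $(a,b,e)\in\mathbb F_p^2\times\{0,1,2\}$. A decision is $(g,t)\in\mathcal G\times\{0,1\}$, with cost
\[
\tfrac34\ind\{g(a)\ne b\}+\tfrac18\ind\{e=1\}
+\tfrac18\bigl[t\,\ind\{e=2\}+(1-t)/k\bigr]\in[0,1].
\]
The SAA value is $1$-stable and equals
\[
H=\tfrac34H^0+\frac{N_1+\min\{N_2,1\}}{8k}.
\]
Here $H^0$ is the smallest error rate of a member of $\mathcal G$ on the $k$ observations, and $N_i$ counts those with $e=i$. With $\theta_i=P(e=i)$,
\[
W_k(P)=\tfrac34\,\E H^0+\frac{\theta_1}{8}+\frac{1-(1-\theta_2)^k}{8k}.
\]
On the affine hull of the probability simplex, choose affine coordinates that include $\theta_1$, $\theta_2$, and all but one of the marginal probabilities of $(a,b)$. The term $\E H^0$ is a polynomial of degree at most $k$ in these marginal probabilities. Hence $W_k$ has degree exactly $k$, and it equals $\theta_1/8$ plus a polynomial in the other coordinates.

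\emph{Two families with matching moments.} For $g\in\mathcal G$ and $i\in\{0,1\}$, let $P_{i,g}$ be the law of $(a,\,g(a)+ia^\nu,\,0)$ with $a$ uniform. Then $W_k(P_{0,g})=0$. Since $\mathcal G$ is an additive group, $w_1=W_k(P_{1,g})$ does not depend on $g$. A member of $\mathcal G$ agrees with $g(a)+a^\nu$ at no more than $\nu$ points. Also, $k$ uniform inputs are distinct with probability at least $3/4$. Hence
\[
w_1\ge\frac9{16}\cdot\frac{k-\nu}{k}\ge\frac{2k-n}{2k}.
\]
If $g$ is uniform on $\mathcal G$, its values at any $\nu$ distinct points are independent and uniform, as in secret sharing \cite{shamir}. The average of $P_{i,g}^{\otimes\nu}$ over $g$ is therefore the same for $i=0$ and $i=1$. On the simplex, a polynomial of degree at most $\nu$ is a linear function of $P^{\otimes\nu}$. So every such polynomial has the same average over the two families.

\emph{Divisibility.} Fix $w\in(0,w_1)$. The function $\pi_w(P)=\pr(w\in I)$ is a polynomial in $P$ of degree at most $n$. Division with respect to $\theta_1$ gives
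\[
\pi_w-(1-\alpha)=(W_k-w)\,Q+Q_0,
\]
where $Q$ and $Q_0$ are polynomials and $Q_0$ does not involve $\theta_1$. By continuity, some interior point of the simplex has $W_k=w$. For all nearby values of the other coordinates, solving $W_k=w$ for $\theta_1$ gives a point of the simplex. Exactness forces $Q_0=0$ on this open set, and hence everywhere. Comparing degrees gives $\deg Q\le n-k=\nu$.

Let $\bar Q$ be the common average of $Q$ over the two families, and let $\bar\pi_i(w)$ be the average of $\pi_w$ over family $i$. Then
\[
\bar\pi_0(w)=1-\alpha-w\bar Q,\qquad \bar\pi_1(w)=1-\alpha+(w_1-w)\bar Q.
\]
Whatever the sign of $\bar Q$, one of these nonnegative numbers is at least $1-\alpha$. Integrating their sum over $w\in(0,w_1)$ shows that $\E|I|\ge(1-\alpha)w_1/2$ under some $P_{i,g}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Fix a small $\eta>0$. Put $b_i=(1-\eta)a_i$ and $\sigma^2=b_1k/n+b_2/D$. Let $P$ be uniform on $\{1,\dots,N\}$, where $N$ will be large. We draw a learner at random. Let $\theta$ be centered normal with variance $(a_1+a_2)/\eta$. Independently, let $g_i$ and $\varepsilon_S$ be i.i.d.\ standard normal, indexed by the points and the $k$-subsets of $\{1,\dots,N\}$. Define
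\[
G(S)=\theta+\sqrt{b_1/k}\,\sum_{i\in S}g_i+\sqrt{b_2}\,\varepsilon_S.
\]
Let $H(S)=\operatorname{cl}(G(S))$, where $\operatorname{cl}$ clips to $[-\tau/2,\tau/2]$. Set $H=0$ on all other tuples, including those with repeated entries.

\emph{Membership in $\mathcal C$.} Put $\mu(t)=\E\operatorname{cl}(t+\sqrt{b_1+b_2}\,Z)$. Choose $A$ with $\pr(|\theta|>A)\le\eta$. Then choose $\tau$ so large that $\mu'\ge1-\eta$ and $b_1(1-(\mu')^2)\le\eta a_2/2$ on $[-A,A]$. These choices do not depend on $n$, $k$ or $D$.

For the realized learner, consider $W_k$, $\zeta_k+W_k^2$ and $\zeta_1+W_k^2$. Each is an average over tuples of bounded terms, and given $\theta$, terms with disjoint tuples are independent. Their conditional variances therefore vanish as $N\to\infty$. It follows that $W_k\to\mu(\theta)$ in probability, and that the limit of $\zeta_k$ is at most $b_1+b_2$. Since $k\ge2$, the limit of $\zeta_1$ is the variance, given $\theta$, of $\E[\operatorname{cl}(G(S))\mid\theta,g_1]$ for a set $S\ni1$. This is at most $b_1/k$ because $\operatorname{cl}$ is $1$-Lipschitz. It is at least $\mu'(\theta)^2b_1/k$ by Gaussian integration by parts and the Cauchy--Schwarz inequality. For large $N$, the event
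\[
\mathcal E=\bigl\{|\theta|\le A,\ (P,H)\in\mathcal C,\ |W_k-\mu(\theta)|\le\eta\sigma\bigr\}
\]
thus has probability at least $1-2\eta$.

\emph{The posterior variance.} Condition on the data, the randomness of the procedure, and the values of $G$ on the distinct $k$-sets $S_1,\dots,S_d$ that it queries, where $d\le D$. This determines $I$. Adaptive selection does not change the likelihood. The posterior of $\theta$ is therefore normal, with precision
\[
\frac{\eta}{a_1+a_2}+\ind^\top\Sigma^{-1}\ind,\qquad
\Sigma_{ij}=\frac{b_1}{k}|S_i\cap S_j|+b_2\ind\{i=j\}.
\]
The second term is absent if $d=0$. If $\sum_it_i=1$, then the vector $\sum_it_i\ind_{S_i}$ has at most $n$ nonzero entries, and they sum to $k$. By Cauchy--Schwarz, $t^\top\Sigma t\ge\sigma^2$. Minimizing over $t$ gives $\ind^\top\Sigma^{-1}\ind\le\sigma^{-2}$. Since $\sigma^2\le a_1+a_2$, the posterior variance is at least $(1-\eta)\sigma^2$.

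\emph{The length.} Let $I'=\{t\in[-A,A]:\operatorname{dist}(\mu(t),I)\le\eta\sigma\}$. Then $|I'|\le(|I|+2\eta\sigma)/(1-\eta)$, and $\theta\in I'$ on $\mathcal E\cap\{W_k\in I\}$. The posterior probability of $I'$ is at most $q(|I'|)$, where
\[
q(l)=2\Phi\Bigl(\frac{l}{2\sigma\sqrt{1-\eta}}\Bigr)-1
\]
is increasing and concave for $l\ge0$. Write $L=\sup_{\mathcal C}\E|I|$. Jensen's inequality, applied conditionally on $\mathcal E$, gives
\[
(1-\alpha)(1-2\eta)\le\E\,q(|I'|)\le2\eta+q\Bigl(\frac{L+2\eta\sigma}{1-\eta}\Bigr).
\]
This bounds $L/\sigma$ from below by a quantity that depends only on $\alpha$ and $\eta$, and tends to $2z$ as $\eta\to0$. Taking $\eta$ small enough completes the proof.
\end{proof}

\end{document}
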